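# MINIMAX ESTIMATION OF THE COVARIANCE FUNCTION OF SPARSELY OBSERVED SEMIMARTINGALES

Claude

*Autonomous unpublished manuscript*

Many curves in finance are trajectories of semimartingales, and their covariance function need not be smooth or even continuous. Suppose that $n$ such curves are observed at $m\le n$ independent uniform points each, with Gaussian errors of variance $\sigma^2\in[0,1]$. Under an exponential moment bound on the semimartingale, and with no condition on the covariance function, the minimax integrated square error is $n^{-1}+n^{-2/3}m^{-1}+(\sigma^2/(nm))^{2/3}$ up to logarithmic factors. An explicit estimator attains this rate, also for weakly dependent curves. The result holds for the moment function of any fixed order $K\le m$, so the dimension $K$ does not affect the exponents. The reason is that the coefficients of these functions are always absolutely summable, up to a sharp logarithmic factor. When the martingale part is an Itô integral with bounded coefficients, $K\ge2$, and $m$ and $\sigma>0$ are fixed, the exact minimax rate is $n^{-2/3}(\ln n)^{(2K-1)/3}$.

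## 1. INTRODUCTION

The subject of this paper is covariance estimation for functional data whose trajectories are semimartingales. The curves satisfy an exponential moment bound and are observed at independent uniform points, possibly with Gaussian errors. There are four contributions: (1) a sharp summability inequality for the covariance function of a semimartingale and for all its higher moment functions; (2) the minimax rate up to logarithms, from sparse to dense sampling, with an explicit estimator; (3) the exact rate for sparse noisy data when the martingale part is an Itô integral with bounded coefficients; (4) the rates up to logarithms, again for sparse noisy data, in two neighbouring models, one of which covers rough volatility.

Intraday prices and volume weighted average prices are standard examples of functional data. Economic theory says little about their covariance functions. It does say that a locally bounded price process admitting no free lunch is a semimartingale (Delbaen and Schachermayer, 1994). It is natural to ask what can be estimated from this property alone.

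The classical theory assumes a twice differentiable covariance function. With a bounded number of points per curve, it gives integrated square error $n^{-2/3}$ (e.g., Hall, Müller, and Wang, 2006). Cai and Yuan (2010) assume smooth trajectories instead. Sancetta (2015) pointed out that such conditions exclude basic semimartingales such as Brownian motion. He replaced them with absolute summability of the coefficients of the covariance function in a chosen continuous basis, and obtained the rate $(\ln n/n)^{1/2}$. Summability is an assumption there, and whether it holds depends on the basis.

Later work allows rough trajectories if the covariance function is smooth off the diagonal (Mohammadi and Panaretos, 2021; Berger and Holzmann, 2024), or gives rates governed by the Hölder exponent of the paths (Golovkine, Klutchnikoff, and Patilea, 2021). Yan and Yao (2026) prove the minimax rate $n^{-1}+(nm^2)^{-s/(s+1)}$ when a sieve of dimension $N$ in each argument has approximation error $N^{-s}$. Even for Brownian motion $s\le3/2$, whatever the sieve, so this bound is at best $n^{-3/5}$ for sparse data.

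It is shown here that two points per curve give the rate $n^{-2/3}$, up to logarithms, uniformly over all semimartingales satisfying the moment bound. The semimartingale property is therefore worth as much as two derivatives of the covariance function. Moreover, $K$ points per curve give the same exponent for $\mathbb E X(t_1)\cdots X(t_K)$, a function of $K$ variables. By comparison, the regression rate for functions of one variable with Hölder exponent $1/2$ is only $n^{-1/2}$.

The rest of this section sets out the model and conditions. Section 2 defines the estimators. Section 3 states the results and applies them to factor extraction. Complete proofs are in the Appendix.

### 1.1. The Model and Background Material

The observations are $S_{rk}$ and
$$Y_{rk}=X_r(S_{rk})+\sigma\varepsilon_{rk},\qquad r=1,\dots,n,\quad k=1,\dots,m,$$
where each $X_r$ has the law of a random function $X$ on $[0,1]$. For fixed $K\ge1$, the target is
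$$C_K(t_1,\dots,t_K):=\mathbb E X(t_1)\cdots X(t_K).$$
For mean zero curves, $C_2$ is the covariance function. Write $|\cdot|_q$ for the $L_q$ norm on a unit cube, $\langle\cdot,\cdot\rangle$ for the $L_2$ inner product, and $\|\cdot\|_p$ for the $L_p$ norm of a random variable. Let $X^*:=\sup_t|X(t)|$.

Let $X=M+A$ be càdlàg, where, in some filtration, $M$ is a martingale with $M(0)=0$ and $A$ is adapted with finite variation. Put
$$V:=[M]_1^{1/2}+|A(0)|+\int_0^1|dA|.$$
The class $\mathcal S(B)$ contains all laws admitting such a decomposition with $\|V\|_p\le Bp$ for every $p\ge1$. The filtration and the decomposition are unknown.

A subclass is used for the exact rate. Fix a $\sigma$-finite measure $\nu$ and a function $0\le\gamma\le B$ with $\int\gamma^2d\nu\le B^2$. Then $\mathcal I(B)$ contains the laws in $\mathcal S(B)$ whose decomposition can be taken with
$$M(t)=\int_0^t\phi(s)\,dW(s)+\int_0^t\!\!\int\delta(s,z)\,\tilde N(ds,dz).$$
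Here $W$ is a Brownian motion and $\tilde N$ is a compensated Poisson measure with intensity $ds\,\nu(dz)$. The coefficients are predictable, with $|\phi|\le B$ and $|\delta(s,z)|\le\gamma(z)$. No further restriction is placed on $A$.

For i.i.d. curves, the minimax risk over a class $\mathcal P$ is
$$\mathcal R_K(\mathcal P):=\inf_{\check C}\sup_{\mathcal P}\mathbb E|\check C-C_K|_2^2 .$$

*1.1.1. The Conditions.* The symbol $\lesssim$ denotes inequality up to a constant, for all large $n$, and $\asymp$ denotes it in both directions. The symbols $\lesssim_{\ln}$ and $\asymp_{\ln}$ also allow a fixed power of $\ln n$. Constants may depend on $K$, $B$, and $B_0$ below. They depend on $m$ and $\sigma$ only when these are declared fixed.

**Condition 1.** *The curves are identically distributed, with law in $\mathcal S(B)$.*

**Condition 2.** *The infeasible sample moment $\bar C_K:=n^{-1}\sum_rX_r^{\otimes K}$ satisfies $\mathbb E|\bar C_K-C_K|_2^2\le B_0/n$.*

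**Condition 3.** *The $S_{rk}$ are uniform on $[0,1]$ and the $\varepsilon_{rk}$ are standard normal. They are mutually independent and independent of the curves. Also, $K\le m\le n$ and $0\le\sigma\le1$.*

*1.1.2. Discussion of the Conditions.* Condition 1 allows jumps at fixed or random times, stochastic volatility, and arbitrary dependence of the drift on the past. By the Burkholder–Davis–Gundy (BDG) inequality, it implies
$$\|X^*\|_p\lesssim p^2,\qquad p\ge1.\tag{1}$$
This moment requirement is stronger than the one in Sancetta (2015).

**Example 1.** A scheduled announcement moves the price at a fixed time. The covariance function is then discontinuous. It has no absolutely summable expansion in a uniformly bounded continuous basis, and it is not smooth off the diagonal.

**Example 2.** Let $dX=b\,dt+\phi\,dW$, with bounded initial value and bounded predictable coefficients. The law is in $\mathcal I(B)$ for some $B$. Neither the Markov property nor continuity of the coefficients is needed.

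Given (1), Condition 2 holds for independent curves. By the usual covariance inequality, it also holds for stationary strongly mixing curves with coefficients $O(k^{-\beta})$, $\beta>1$.

Any known continuous and strictly increasing design distribution reduces to Condition 3, because $\mathcal S(B)$ is invariant under deterministic time changes. The loss is then weighted by that distribution.

## 2. ESTIMATION

Let $\{e_a\}$ be the Haar basis. Level $0$ contains the constant, and level $j\ge1$ contains $2^{j-1}$ functions with disjoint supports. For $\omega=(\omega_1,\dots,\omega_K)$, put $e_\omega:=e_{\omega_1}\otimes\cdots\otimes e_{\omega_K}$. The indices with levels $\mathbf j=(j_1,\dots,j_K)$ form a *block*, and $|\omega|:=|\mathbf j|:=\sum_lj_l$.

Clip the observations to $[-\ell_n,\ell_n]$, where $\ell_n:=(\ln n)^3$. Fix disjoint sets $G_1,\dots,G_K\subset\{1,\dots,m\}$, each of size $m':=\max\{1,\lfloor m/(K+1)\rfloor\}$. The remaining points define a pilot curve: $\tilde X_r(t)$ is the observation at the remaining point nearest to $t$, or zero if no point remains. Set
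$$\xi_{r\omega}:=\prod_{l=1}^K\Big[\langle\tilde X_r,e_{\omega_l}\rangle+\frac1{m'}\sum_{k\in G_l}\big(Y_{rk}-\tilde X_r(S_{rk})\big)e_{\omega_l}(S_{rk})\Big].$$
Then $|\xi_{r\omega}|\le b_\omega:=(3\ell_n)^K2^{|\omega|/2}$. Let $\hat f_\omega$ and $\hat v_\omega$ be the averages over $r$ of $\xi_{r\omega}$ and $\xi_{r\omega}^2$. The estimator is
$$\hat C_K:=\sum_{2^{|\omega|}\le n}\operatorname{sign}(\hat f_\omega)\big(|\hat f_\omega|-\lambda_\omega\big)_+e_\omega,\qquad
\lambda_\omega:=\sqrt{\frac{10\hat v_\omega\ln n}{n}}+\frac{15b_\omega\ln n}{n}.\tag{2}$$
It is a weighted Lasso in closed form, and it requires no knowledge of $B$ or $\sigma$.

Its ingredients are known: soft thresholding (Donoho and Johnstone, 1994), tensor wavelets (Neumann, 2000), data driven thresholds (e.g., Reynaud-Bouret, Rivoirard, and Tuleau-Malot, 2011), and nearest neighbour control variates (e.g., Leluc et al., 2025).

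The exact rate uses a second, theoretical estimator. Let $C^{(N)}$ be the $K$th moment function of $X^{(N)}(t):=X(\lfloor Nt\rfloor/N)$, where $N$ is the power of two in $[n,2n)$. Let $\mathcal C$ be the closed convex hull of the functions $C^{(N)}$ generated by a class $\mathcal P$. Using the unclipped data, define
$$\tilde C_{\mathcal P}:=\arg\min_{F\in\mathcal C}\Big\{|F|_2^2-\frac2n\sum_{r=1}^nY_{r1}\cdots Y_{rK}F(S_{r1},\dots,S_{rK})\Big\}.\tag{3}$$

## 3. CONSISTENCY

**THEOREM 1.** *Let $X=M+A$ be as in Section 1.1, with $\|V\|_{2K}<\infty$. Take $N\ge4$ points $0=t_0<\dots<t_{N-1}\le1$, and put $d_0:=X(0)$ and $d_u:=X(t_u)-X(t_{u-1})$. Then*
$$\sum_{u_1,\dots,u_K}\big|\mathbb E\,d_{u_1}\cdots d_{u_K}\big|\le c_K(\ln N)^{(K-1)/2}\|V\|_{2K}^K,$$
*where $c_K$ depends only on $K$. On every grid, the order $(\ln N)^{(K-1)/2}$ is attained by a semimartingale with $V=2$.*

The expectations on the left are the coefficients of the discretized moment function in the dictionary of orthant indicators. In that dictionary, the summability assumed by Sancetta (2015) is thus automatic, up to a logarithm. The gain comes from taking expectations first: for Brownian motion on a uniform grid, $\sum|d_{u_1}\cdots d_{u_K}|$ has order $N^{K/2}$. For earlier work on the covariance of Gaussian semimartingales, see Jain and Monrad (1982) and Basse-O'Connor (2010).

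Define
$$\Delta_n:=\frac1n+\frac{1}{n^{2/3}m}+\Big(\frac{\sigma^2}{nm}\Big)^{2/3}.$$

**THEOREM 2.** *Under Conditions 1–3, $\mathbb E|\hat C_K-C_K|_2^2\lesssim_{\ln}\Delta_n$. Conversely, under Condition 3,*
$$\mathcal R_K(\mathcal S(B))\gtrsim\frac1n+\frac{1}{(n\ln n)^{2/3}m}+\Big(\frac{\sigma^2}{nm}\Big)^{2/3}.$$
*Hence $\mathcal R_K(\mathcal S(B))\asymp_{\ln}\Delta_n$, uniformly in $m$ and $\sigma$.*

Up to logarithms, the parametric rate is reached at $m=n^{1/3}$ without noise, and at $m=n^{1/2}$ with noise of fixed variance. The order $K$ enters only the constants and the logarithms. For $K=2$, all lower bounds in the paper also hold for mean zero curves, since multiplication by an independent random sign leaves $C_2$ unchanged.

**THEOREM 3.** *Let the curves be i.i.d., and let Condition 3 hold with $m\ge K\ge2$ and $\sigma>0$ fixed. Then*
$$\mathcal R_K(\mathcal I(B))\asymp n^{-2/3}(\ln n)^{(2K-1)/3},\qquad
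\mathcal R_K(\mathcal S(B))\lesssim n^{-2/3}(\ln n)^{K-2/3}.$$
*Both upper bounds are attained by (3) for the corresponding class.*

In particular, the exact rate for the covariance function over $\mathcal I(B)$ is $n^{-2/3}\ln n$. Over the whole of $\mathcal S(B)$, the power of the logarithm is not determined here. For $K=2$ it lies between $1$ and $4/3$.

If a curve consists of $K$ unit steps on disjoint intervals, then $C_K$ is, on a box, an arbitrary $K$-variate distribution function. For regression with such functions, Fang, Guntuboyina, and Sen (2021) obtain an upper bound with logarithmic power $(2K-1)/3$ and a lower bound with power $(2K-2)/3$. The associated entropy question is dual to the small ball problem for the Brownian sheet (Blei, Gao, and Li, 2007), which Talagrand (1994) solved for $K=2$. Theorem 3 neither uses nor settles that problem for $K\ge3$. Its lower bound uses the Brownian part of the curve, which can conceal a drift of energy of order $\ln n$.

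Two further classes show the role of the semimartingale property. Both require $\|X^*\|_p\le Bp^2$ for all $p\ge1$.

For fixed $H\in(0,1/2)$, let $\mathcal V_H(B)$ contain the laws of the continuous processes
$$X(t)=\int_{[0,t]}(t-u)^{H-1/2}\,dZ(u),$$
where the law of $Z$ is in $\mathcal S(B)$ and the integral is taken in $L_2[0,1]$. Such processes are used to model rough log volatility (e.g., Gatheral, Jaisson, and Rosenbaum, 2018).

Let $\mathcal F(B)$ contain the laws of the càdlàg processes with $\|\sum_uh_ud_u\|_2\le B$ for every grid and all *deterministic* $|h_u|\le1$. This bounds the Fréchet variation of $C_2$. A law in $\mathcal S(B)$ satisfies such a bound for all *predictable* $h_u$ as well.

**THEOREM 4.** *Let the curves be i.i.d., and let Condition 3 hold with $m$ and $\sigma>0$ fixed. Then*
$$\mathcal R_K(\mathcal V_H(B))\asymp_{\ln}n^{-(2H+1)/(2H+2)},\qquad\text{and, if }m\ge2,\qquad\mathcal R_2(\mathcal F(B))\asymp_{\ln}n^{-3/5}.$$
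*The estimator (2) attains both rates up to logarithms, without modification.*

The first rate corresponds to smoothness $H+1/2$, half a derivative more than the paths have when $Z$ is Brownian. For $H=0.1$ it is $n^{-6/11}$, whereas the path regularity suggests $n^{-1/6}$. The second rate shows that bounding the gains of deterministic trading strategies does not suffice for Theorem 2.

### 3.1. Application: Factor Extraction

Clip $\hat C_1$ to $[-\ell_n,\ell_n]$. Symmetrize $\hat C_2-\hat C_1\otimes\hat C_1$ and set its negative eigenvalues to zero. Call the result $\hat\Gamma$. It is a positive semidefinite estimator of the covariance function $\Gamma=C_2-C_1\otimes C_1$. Let $\hat\psi_l$ and $\psi_l$ be the respective $l$th eigenfunctions.

**COROLLARY 1.** *If Conditions 1–3 hold for $K=1,2$, then $\mathbb E|\hat\Gamma-\Gamma|_2^2\lesssim_{\ln}\Delta_n$. If the $l$th eigenvalue of $\Gamma$ is simple and at distance $g_l>0$ from the others, then $\mathbb E\min_\pm|\hat\psi_l\pm\psi_l|_2^2\lesssim_{\ln}\Delta_n/g_l^2$.*

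## APPENDIX: PROOFS

### A.1. Preliminaries

*A martingale inequality.* Let $Z$ be a martingale starting at zero with values in a Hilbert space or in $\ell_q$, $q\ge2$. Set $c_E=1$ in the first case and $c_E=\sqrt{q-1}$ in the second. For $p\ge2$, Pinelis (1994, Thm. 4.1) gives, with an absolute constant,
$$\big\|\max_u|Z_u|\big\|_p\lesssim p\big\|\max_u|\Delta Z_u|\big\|_p+c_E\sqrt p\,\Big\|\Big(\sum_u\mathbb E_{u-1}|\Delta Z_u|^2\Big)^{1/2}\Big\|_p.\tag{4}$$
By the dual Doob inequality, it follows that
$$\big\|\max_u|Z_u|\big\|_p\le c_p\,c_E\Big\|\Big(\sum_u|\Delta Z_u|^2\Big)^{1/2}\Big\|_p.\tag{5}$$
Taking $q=2+\ln Q$ shows that (5) holds in $\mathbb R^Q$ under the maximum norm, with $c_E\lesssim\sqrt{1+\ln Q}$.

*Assouad's lemma* (Tsybakov, 2009, Thm. 2.12 and its proof). Consider models indexed by $\epsilon\in\{\pm1\}^\Omega$. Suppose that on some box the target is $F_0+\sum_\omega\epsilon_\omega F_\omega$, where the $F_\omega$ are orthogonal and $|F_\omega|_2^2\ge\varrho$. Suppose also that changing one sign gives Kullback–Leibler divergence $O(1/n)$ per curve. Then, for any estimator, the average over $\epsilon$ of
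$$\mathbb E\min\{|\check C-C_K|_2^2,\ \varrho|\Omega|\}$$
is $\gtrsim\varrho|\Omega|$. Because this loss is truncated, it suffices that a proportion $1-o(1)$ of the models belong to the class.

*Bump functions.* For an interval $I$, let $h_I$ equal $1/3,-1,1,-1/3$ on its four quarters, and zero elsewhere. Put $\Phi_I(t):=\int_0^th_I$. Then $\Phi_I$ is supported on $I$, is orthogonal to affine functions, and satisfies $|\Phi_I|_\infty\le|I|/2$ and $|\Phi_I|_2^2\asymp|I|^3$. Since $\Phi_I$ is affine on each quarter, the functions $\Phi_I$ indexed by distinct 4-adic intervals are orthogonal.

### A.2. Proof of Theorem 1

Write $d_u=x_u+y_u$ for the increments of $M$ and $A$, and put
$$U:=\Big(\sum_ux_u^2\Big)^{1/2}+\sum_u|y_u|.$$
The BDG inequalities give $\|U\|_p\le c_p\|V\|_p$. Also, $\sum_u|d_u|^k\le U^k$ for $k\ge2$.

The sum to be bounded equals $\mathbb E\sum\epsilon(u)d_{u_1}\cdots d_{u_K}$ for deterministic signs $\epsilon(u)$. Sort the indices and merge equal ones. This produces a number of sums depending only on $K$, each of the form
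$$Z_R=\sum_{u_1<\dots<u_R}Z_0(u_1,\dots,u_R)\,d_{u_1}^{k_1}\cdots d_{u_R}^{k_R},\qquad|Z_0|\le1,\quad k_1+\dots+k_R=K.$$
With $u_{R+1}:=N$, define recursively
$$Z_l(u_{l+1},\dots,u_R):=\sum_{u_l<u_{l+1}}Z_{l-1}(u_l,\dots,u_R)\,d_{u_l}^{k_l}.$$
Let $Z_l^*$ be the maximum of $|Z_l|$ over its arguments, and put $p_l:=2K/(k_1+\dots+k_l)\ge2$.

If $k_l\ge2$, then $Z_l^*\le Z_{l-1}^*U^{k_l}$. If $k_l=1$, the increments $y_{u_l}$ contribute at most $Z_{l-1}^*U$. The coefficient $Z_{l-1}(u_l,\dots)$ involves only increments before $u_l$, so it is predictable. The increments $x_{u_l}$ therefore generate at most $N^{R-l}$ martingales, with increments bounded by $Z_{l-1}^*|x_{u_l}|$. In both cases, (5) and Hölder's inequality give
$$\|Z_l^*\|_{p_l}\lesssim\sqrt{1+(R-l)\ln N}\;\|Z_{l-1}^*\|_{p_{l-1}}\|U\|_{2K}^{k_l},$$
where $p_0=\infty$. The last step has no logarithm, and $R\le K$. This proves the inequality.

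For sharpness, let $q$ be the largest integer with $1+q+2^q\le N$. Let $d_0=0$, and let $d_1,\dots,d_q$ be independent and equal to $\pm q^{-1/2}$ with equal probabilities. Associate the $2^q$ sign patterns with the next $2^q$ grid points. Let $A$ jump by one at the point associated with the realized pattern. Then $V=2$. If $1\le u_1,\dots,u_{K-1}\le q$ and $u_K$ is one of those $2^q$ points, the expectation has absolute value $q^{-(K-1)/2}2^{-q}$. These terms sum to $q^{(K-1)/2}$. ∎

**LEMMA 1.** *Under Condition 1, $|C_K-C^{(N)}|_2^2\lesssim1/N$. The Haar coefficients $g_\omega$ of $C^{(N)}$ satisfy, in every block,*
$$\sum_{\omega\in\mathbf j}|g_\omega|\lesssim(\ln N)^{(K-1)/2}2^{-|\mathbf j|/2}.$$

**Proof.** Summing over the cells of the grid gives $\mathbb E|X-X^{(N)}|_2^2\le2\mathbb EV^2/N$. The first claim follows from
$$|C_K-C^{(N)}|_2\le K\,\mathbb E\big[|X-X^{(N)}|_2(X^*)^{K-1}\big].$$
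Let $\chi_u$ be the indicator of $[u/N,1]$. Then
$$C^{(N)}=\sum_{u_1,\dots,u_K}\mathbb E[d_{u_1}\cdots d_{u_K}]\,\chi_{u_1}\otimes\cdots\otimes\chi_{u_K}.\tag{6}$$
At level $j$, $\chi_u$ has at most one nonzero coefficient, of size at most $2^{-j/2}$. Apply Theorem 1. ∎

### A.3. Proof of Theorem 2

For the upper bound, compute all statistics from $X_r(S_{rk})+\sigma\varepsilon'_{rk}$, where $\varepsilon'_{rk}$ is $\varepsilon_{rk}$ clipped at $\pm\ell_n/2$. These errors have mean zero and variance at most one. The statistics agree with the original ones if every $X_r^*$ and every $|\varepsilon_{rk}|$ is at most $\ell_n/2$. By (1), this event fails with probability $O(n^{-5})$.

Put
$$\rho:=(X-\tilde X)^2+\sigma^2,\qquad\theta_a:=\langle X,e_a\rangle,\qquad w_a:=\frac{\langle\rho,e_a^2\rangle}{m'},\qquad v_\omega:=\mathbb E\prod_l(\theta_{\omega_l}^2+w_{\omega_l}).$$
Let $\tau_\omega:=v_\omega/n+2^{|\omega|}/n^2$ if $2^{|\omega|}\le n$, and $\tau_\omega:=\infty$ otherwise.

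**LEMMA 2.** *Suppose that the curves are identically distributed and that (1) and Conditions 2–3 hold. For any deterministic $F=\sum g_\omega e_\omega$,*
$$\mathbb E|\hat C_K-C_K|_2^2\lesssim_{\ln}\frac1n+|C_K-F|_2^2+\sum_\omega\min\{g_\omega^2,\tau_\omega\}.$$
*The bound also holds with every $\tau_\omega$ replaced by $1/n$.*

**Proof.** Given the curve and its pilot, the factors of $\xi_{r\omega}$ are independent, with means $\theta_{\omega_l}$ and variances at most $w_{\omega_l}$. Hence $\mathbb E\hat v_\omega\le v_\omega$.

Now condition on all the curves, with $\max_rX_r^*\le\ell_n/2$. The $\xi_{r\omega}$ are independent over $r$ and bounded by $b_\omega$. The mean of $\hat f_\omega$ is the coefficient $\bar f_\omega$ of $\bar C_K$. Let $\bar v$ be the conditional mean of $\hat v_\omega$, and put $x=5\ln n$. Use Bernstein's inequality and the lower tail inequality for sums of nonnegative variables (e.g., Boucheron, Lugosi, and Massart, 2013, Ch. 2). With probability at least $1-3e^{-x}$,
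$$|\hat f_\omega-\bar f_\omega|\le\sqrt{2\bar vx/n}+\frac{2b_\omega x}{3n},\qquad\hat v_\omega\ge\bar v-b_\omega\sqrt{2\bar vx/n}.$$
The second inequality gives $\sqrt{\bar v}\le\sqrt{\hat v_\omega}+b_\omega\sqrt{2x/n}$. Therefore $|\hat f_\omega-\bar f_\omega|\le\lambda_\omega$, and the thresholded coefficient is within $\min\{|\bar f_\omega|,2\lambda_\omega\}$ of $\bar f_\omega$.

The union of all exceptional events has probability $\lesssim_{\ln}n^{-4}$. The original estimator always satisfies $|\hat C_K|_2^2\lesssim_{\ln}n^2$, so these events are negligible. The first claim follows from Condition 2, concavity of the minimum, and
$$\min\{f^2,\tau\}\le2(f-g)^2+2\min\{g^2,\tau\}.\tag{7}$$

For the second claim, first take $F=C_K$. If $2^{|\omega|}\le n$, then $\tau_\omega\lesssim_{\ln}1/n$ because $v_\omega\lesssim_{\ln}1$. Otherwise, $\langle C_K,e_\omega\rangle^2\le|C_K|_\infty^2|e_\omega|_1^2\lesssim1/n$. Then use (7) to pass to a general $F$. ∎

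*Upper bound.* Suppose that $m>K$, so that the pilot uses at least $m/(K+1)$ points. Its longest nearest neighbour cell has length $\Lambda$ with $\|\Lambda\|_p\lesssim_{\ln}1/m$ for each fixed $p$.

Let $T_4$ be the 4-variation norm of $X$. Lépingle's (1976) inequality bounds the $L_p$ norm of the 4-variation norm of $M$ by $c_p\|M^*\|_p$, so $\|T_4\|_p\lesssim1$. The cells are disjoint intervals, and hence $|X-\tilde X|_4\le\Lambda^{1/4}T_4+\sigma\ell_n$. Consequently,
$$\big\||\rho|_2\big\|_p\lesssim_{\ln}\sigma^2+m^{-1/2}.$$
For $m=K$ this bound follows directly from (1).

Within level $j$, the vectors $(\theta_a^2)$ and $(w_a)$ have Euclidean norms at most $2^{j/2}(X^*)^2$ and $2^{j/2}|\rho|_2/m'$. The second bound uses Jensen's inequality and $\sum_ae_a^2\le2^j$.

Write $v_\omega=v^0_\omega+v^1_\omega$, where $v^0_\omega:=\mathbb E\prod_l\theta_{\omega_l}^2$. Parseval's identity gives $\sum_\omega v^0_\omega\lesssim1$. Each term of $v^1_\omega$ has at least one factor $w$. By the inequalities of Minkowski and Hölder,
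$$\Big(\sum_{\omega\in\mathbf j}(v^1_\omega)^2\Big)^{1/2}\lesssim_{\ln}2^{|\mathbf j|/2}\,\frac{\sigma^2+m^{-1/2}}m.$$
Take $F=C^{(N)}$ in Lemma 2. Since $\min\{g^2,t\}\le|g|^{2/3}t^{2/3}$, Hölder's inequality and Lemma 1 give
$$\sum_{\omega\in\mathbf j}\min\Big\{g_\omega^2,\frac{v^1_\omega}n\Big\}\le n^{-2/3}\Big(\sum_{\omega\in\mathbf j}|g_\omega|\Big)^{2/3}\Big(\sum_{\omega\in\mathbf j}(v^1_\omega)^2\Big)^{1/3}\lesssim_{\ln}\Big(\frac{\sigma^2+m^{-1/2}}{nm}\Big)^{2/3}.$$
Also,
$$\sum_{\omega\in\mathbf j}\min\{g_\omega^2,2^{|\mathbf j|}/n^2\}\le\frac{2^{|\mathbf j|/2}}n\sum_{\omega\in\mathbf j}|g_\omega|\lesssim_{\ln}\frac1n.$$
There are $O((\ln n)^K)$ blocks with $2^{|\mathbf j|}\le n$. By Lemma 1, the other blocks have total squared norm $\lesssim_{\ln}1/n$. This proves the upper bound.

*Lower bound.* In each family below, $X=c$ on $[1/2,1]$ and $X$ has variation $O(c)$. The laws are thus in $\mathcal S(B)$ for a small constant $c$. On $[0,1/2]\times[1/2,1]^{K-1}$, the target is $c^{K-1}\mathbb EX(t_1)$.

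First, on $[0,1/2)$ let $X$ be $c$ times a Bernoulli variable with mean $1/2\pm1/(4\sqrt n)$. This gives the term $1/n$.

Second, suppose that $\sigma>0$. Let the intervals $I_a$, of length $1/Q$, partition $[0,1/2]$. Take the deterministic curves
$$X(t)=c\min\{2t,1\}+cQ^{1-\alpha}\sum_a\epsilon_a\Phi_{I_a}(t),\tag{8}$$
with $\alpha=1$. A sign change has divergence $O(mQ^{-3}/\sigma^2)$. With $Q\asymp(nm/\sigma^2)^{1/3}$, Assouad's lemma gives $Q^{-2}$, which is the third term.

Finally, let $X(t)=c1\{T\le t\}$, where $2mT$ has density $1+\frac12\sum_a\epsilon_ah_{I_a}$ on $[0,1]$. The intervals $I_a$ now partition $[1/4,3/4]$, again with length $1/Q$. Multiply the design points by $2m$. Those falling in $[0,1]$ cut it into gaps, and the data reveal at most which gap contains $2mT$.

A gap of length $x$ has probability at least $x/2$. Changing $\epsilon_a$ changes this probability by at most $\min\{x,1/Q\}$, and only if the gap has an endpoint in $I_a$. The rescaled points, and their pairs, have intensities at most one. The expected $\chi^2$ divergence is therefore at most a constant times
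$$Q^{-3}+Q^{-1}\int_0^1\min\{x,Q^{-2}/x\}\,dx\lesssim Q^{-3}\ln Q,$$
where the first term covers gaps ending at $0$ or $1$. Here $\varrho\asymp Q^{-3}/m$ and $|\Omega|\asymp Q$. Taking $Q\asymp(n\ln n)^{1/3}$ gives the middle term. ∎

### A.4. Proof of Theorem 3: Upper Bounds

*Step 1: a basic inequality.* Work in the space of step functions on the grid of $N^K$ cells. Define $\eta$ in this space by
$$\langle\eta,z\rangle=\frac1n\sum_r(1-\mathbb E)\big[Y_{r1}\cdots Y_{rK}\,z(S_{r1},\dots,S_{rK})\big].$$
Each summand has variance $O(|z|_2^2)$. Apply (4) with $p=\ln n$, together with (1). For any $N^K$ deterministic step functions $z_v$, this gives
$$\big\|\max_v|\langle\eta,z_v\rangle|\big\|_2\lesssim\sqrt{\frac{\ln n}n}\max_v|z_v|_2+\frac{(\ln n)^{2K+1}}n\max_v|z_v|_\infty.\tag{9}$$

Let $J\asymp\ln n$, and let $\Pi$ be the projection onto the span of $\{e_\omega:|\omega|>J\}$. This splitting is familiar from entropy bounds for the Brownian sheet (Dunker et al., 1999). The complement has dimension $O(J^{K-1}2^J)$. Each block projection is a contraction in $L_\infty$, so $|\Pi z|_\infty\lesssim J^K|z|_\infty$.

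Put $h:=\tilde C_{\mathcal P}-C^{(N)}$. The first order condition for (3) gives $|h|_2^2\le\langle C_K-C^{(N)}+\eta,h\rangle$. Splitting $\eta$ with $\Pi$ and using Lemma 1,
$$\mathbb E|\tilde C_{\mathcal P}-C_K|_2^2\lesssim\frac{J^{K-1}2^J}n+\mathbb E\sup_{F\in\mathcal C}|\langle\eta,\Pi F\rangle|.\tag{10}$$

*Step 2: the class $\mathcal S(B)$.* One has
$$|\Pi(\chi_{u_1}\otimes\cdots\otimes\chi_{u_K})|_2^2\le\sum_{|\mathbf j|>J}2^{-|\mathbf j|}\lesssim J^{K-1}2^{-J}.$$
By (6), (9), and Theorem 1, the last term of (10) is $O((J^{2K-1}2^{-J}/n)^{1/2})$ plus a term $\lesssim_{\ln}1/n$. The choice $2^J\asymp(n\ln n)^{1/3}$ gives the claim.

*Step 3: comparison with one Lévy process.* Now let $\mathcal P=\mathcal I(B)$. Let $L$ be the Lévy martingale with generator
$$\varphi\mapsto\frac{B^2}2\varphi''(x)+\int\big[\varphi(x+\gamma)+\varphi(x-\gamma)-2\varphi(x)\big]d\nu.$$
Let $\zeta_u$ be its increments on the grid, with $\zeta_0=0$, independent of everything else. The increments $x_u$ of $M$ satisfy
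$$\mathbb E\Psi(x)\le\mathbb E\Psi(\zeta)\tag{11}$$
for every $\Psi\ge0$ of polynomial growth that is convex in each coordinate separately.

The argument is a standard one (cf. Bergenthum and Rüschendorf, 2007). For smooth convex $\varphi$ and $|\delta|\le\gamma$,
$$\varphi(x+\delta)-\varphi(x)-\delta\varphi'(x)\le\varphi(x+\gamma)+\varphi(x-\gamma)-2\varphi(x).$$
The function $f(t,x):=\mathbb E\varphi(x+L(t_u-t))$ is convex in $x$. By Itô's formula, $f(t,M(t)-M(t_{u-1}))$ is a supermartingale on $[t_{u-1},t_u]$. Thus $\mathbb E_{u-1}\varphi(x_u)\le\mathbb E\varphi(\zeta_u)$. Mollification removes the smoothness requirement. Replacing the increments one at a time, starting with the last, proves (11).

*Step 4: reduction to multiaffine polynomials.* Fix $\eta$, and expand each $d_{u_l}=x_{u_l}+y_{u_l}$ in (6). Let $P$ be the set of coordinates carrying a factor $x$. Split the sum according to the partition of $P$ into groups of equal indices, and let $I\subset P$ be the set of singletons. There are boundedly many such patterns.

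For a pattern and fixed $v=(u_l)_{l\notin I}$, put
$$z_v(x):=\sum_{(u_l)_{l\in I}}\Big(\prod_{l\in I}x_{u_l}\Big)\chi_{u_1}\otimes\cdots\otimes\chi_{u_K}.$$
Here the summation indices differ from each other and from $u_l$, $l\in P\setminus I$. The omitted factors are increments $y_u$ or powers $x_u^k$ with $k\ge2$. The absolute values of their products sum over $v$ to at most $U^{K-|I|}$.

Since $z_v$ is affine in each $x_u$, the function $\max_v\langle\eta,\Pi z_v(x)\rangle^2$ is separately convex. The Cauchy–Schwarz inequality and (11) yield
$$\sup_{F\in\mathcal C}|\langle\eta,\Pi F\rangle|\lesssim\sum_{\text{patterns}}\Big(\mathbb E_\zeta\max_v\langle\eta,\Pi z_v(\zeta)\rangle^2\Big)^{1/2}.\tag{12}$$
The right side involves no supremum over laws, so the expectation over the data can now be taken first.

*Step 5: the size of $z_v(\zeta)$.* Put $R:=\sum_u\zeta_u\chi_u$ and $U_\zeta:=(\sum_u\zeta_u^2)^{1/2}$. Every fixed moment of $U_\zeta$ and $|R|_\infty$ is bounded uniformly in $N$.

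Remove the distinctness restrictions in $z_v(\zeta)$ by inclusion and exclusion. In each resulting sum:

- an index that is alone and free contributes $R$;
- a free group of $k\ge2$ equal indices contributes $\sum_u\zeta_u^k\chi_u^{\otimes k}$;
- a group tied to a fixed index $u$ contributes $\zeta_u^k\chi_u^{\otimes k}$.

Hence $z_v(\zeta)$ is a linear combination of tensor products whose factors are $R$ or indicators $\chi_u$. The total absolute weight is $O((1+U_\zeta)^K)$.

Let $E_j$ be the sum of the squared coefficients of $R$ at level $j$. The Hilbert space case of (5) gives $\|E_j\|_p\lesssim2^{-j}$ for each fixed $p$. By Hölder's inequality,
$$\mathbb E\max_v|\Pi z_v(\zeta)|_2^2\lesssim\sum_{|\mathbf j|>J}\mathbb E\Big[(1+U_\zeta)^{2K}\prod_l(2^{-j_l}+E_{j_l})\Big]\lesssim J^{K-1}2^{-J}.$$
Similarly, $\mathbb E\max_v|\Pi z_v(\zeta)|_\infty^2\lesssim J^{2K}$.

Apply (9) conditionally on $\zeta$ in (12). The last term of (10) is then $O((J^K2^{-J}/n)^{1/2})$ plus a term $\lesssim_{\ln}1/n$. Taking $2^J\asymp n^{1/3}(\ln n)^{(2-K)/3}$ gives $n^{-2/3}(\ln n)^{(2K-1)/3}$. ∎

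### A.5. Proof of Theorem 3: Lower Bound

*Step 1: the family.* Put $d:=K-1$, and let $J$ be large. Let $\Omega$ contain all boxes $\omega=I_0\times\dots\times I_d$ of 4-adic intervals with lengths $4^{-j_l}$ such that
$$j_0+\dots+j_d=J,\qquad\frac J{4d}\le j_l\le\frac J{2d}\quad(l\ge1).$$
Then $j_0\ge J/2$. There are $D\asymp J^d$ shapes, and $|\Omega|=D4^J$. Set $\kappa^2:=J/(4dD)$.

Let $T$ be uniform on $[0,1]^d$, and let $W$ be an independent Brownian motion. Define
$$b_T(s):=\kappa\sum_{\omega\in\Omega}\epsilon_\omega h_{I_0}(s)\prod_{l=1}^dh_{I_l}(T_l),\qquad Z(s):=W(s)+\int_0^sb_T.$$
Divide $[0,1]$ into $K$ equal pieces, numbered $0,\dots,d$, and identify each with a unit interval. Let $X=cZ$ on piece $0$, and $X(t)=c1\{T_l\le t\}$ on piece $l\ge1$. On the product of the pieces,
$$C_K=c^K\kappa\sum_\omega\epsilon_\omega\,\Phi_{I_0}\otimes\cdots\otimes\Phi_{I_d}.$$
The summands are orthogonal, with squared norms $\varrho\asymp\kappa^24^{-3J}$.

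*Step 2: most of these laws belong to $\mathcal I(B)$.* The drift $b_T$ is large, but it is nearly invisible in the filtration of $Z$. This follows from a second moment calculation for Gaussian mixtures (cf. Ingster and Suslina, 2003).

For fixed $t,t'\in[0,1]^d$, put $G(t,t'):=\int_0^1b_tb_{t'}$. Under independent random signs, the mean of $G(t,t')$ is at most $\kappa^2D=J/(4d)$. The mean is zero unless $t_1$ and $t'_1$ lie in the same 4-adic interval of level $\lceil J/(4d)\rceil$.

Split the integral over the 4-adic intervals $I$ of level $\lceil J/2\rceil$. The parts involve disjoint sets of signs, and each is bounded by $|I|\kappa^2D^2$. By Hoeffding's inequality, $G(t,t')$ exceeds its mean by more than one with probability at most $\exp\{-4^{J/2}/(2\kappa^4D^4)\}$. Only $4^{2dJ}$ pairs $(t,t')$ need to be considered.

Hence a proportion $1-o(1)$ of the sign vectors have no such exceedance. For these, with $T'$ an independent copy of $T$,
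$$\mathbb Ee^{G(T,T')}\le e+4^{-J/(4d)}e^{1+J/(4d)}\le2e.\tag{13}$$

Fix such signs. By the innovation theorem (Liptser and Shiryaev, 2001, Ch. 7), $Z=\hat W+\int\beta$ in its own filtration. Here $\hat W$ is a Brownian motion, and $\beta(s)$ is the conditional expectation of the bounded variable $b_T(s)$. The likelihood ratio with respect to Wiener measure, evaluated at $Z$, is
$$\Lambda=\exp\Big\{\int\beta\,d\hat W+\frac12\int\beta^2\Big\}.$$
The expectation $\mathbb E\Lambda$ is the second moment of that ratio under Wiener measure. By the Cameron–Martin formula, it equals the left side of (13). The Cauchy–Schwarz inequality gives
$$\mathbb E\exp\Big\{\frac1{16}\int\beta^2\Big\}\le\big(\mathbb E\Lambda^{1/2}\big)^{1/2}\Big(\mathbb E\exp\Big\{-\frac12\int\beta\,d\hat W-\frac18\int\beta^2\Big\}\Big)^{1/2}\le(2e)^{1/4}.$$

Use the filtration of $Z$ on piece $0$, and reveal $T$ at its end. Take $M=c\hat W$, stopped there. The variation of $A=X-M$ is at most $c(\int|\beta|+|Z(1)|+2d)$. Thus $\|V\|_p\lesssim c\sqrt p$, and the volatility is at most $c\sqrt K$. A small constant $c$, independent of $J$, puts the law in $\mathcal I(B)$.

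*Step 3: divergence.* Reveal $W$, subtract its contribution from the observations, and divide by $\sigma$. Given the design, the resulting vector $y\in\mathbb R^m$ has density
$$p_\epsilon(y)=\mathbb E_T\big[\ell(\mu_T,y)\,\ell(\iota_T,y)\big],\qquad\ell(\mu,y):=e^{\mu\cdot y-|\mu|^2/2},$$
relative to the standard normal law. The vector $\mu_T$ contains the drift contributions at the points in piece $0$, and $\iota_T$ contains the step contributions at the other points. Both are bounded, so $p_\epsilon(y)\gtrsim e^{-c'|y|}$. Moreover, $|\mu_T|\lesssim\delta_J:=\kappa D4^{-J/2}$.

Change the sign of $\omega=I_0\times\dots\times I_d$, obtaining $\epsilon'$ and $\mu'_T$. At a design point $s$ in piece $0$, the change in $\mu_T$ is $\pm(2c\kappa/\sigma)\Phi_{I_0}(s)\prod_lh_{I_l}(T_l)$. Taylor's formula gives
$$\ell(\mu'_T,y)-\ell(\mu_T,y)=y\cdot(\mu'_T-\mu_T)+O\big(\delta_J|\mu'_T-\mu_T|e^{c'|y|}\big).$$

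The factor $\ell(\iota_T,y)$ is a product of step functions of $T_1,\dots,T_d$, which jump only at design points. Each $h_{I_l}$ has integral zero. The linear term therefore integrates to zero outside the event $\mathcal E$ that all of $I_0,\dots,I_d$ contain a design point. The remainder vanishes outside the event $\mathcal E_0$ that $I_0$ contains one. Since $\mathbb E_T|\mu'_T-\mu_T|\lesssim\kappa4^{-J}$,
$$|p_{\epsilon'}(y)-p_\epsilon(y)|\lesssim\kappa4^{-J}e^{c''|y|}\big(1_{\mathcal E}+\delta_J1_{\mathcal E_0}\big).$$
Now $\Pr(\mathcal E)\lesssim4^{-J}$ and $\delta_J^2\Pr(\mathcal E_0)\lesssim\kappa^2D^24^{-3J/2}\lesssim4^{-J}$. The $\chi^2$ divergence per curve is thus $O(\kappa^24^{-3J})$, for every sign vector.

Choose $J$ with $4^{3J}\asymp n\kappa^2\asymp nJ^{2-K}$. Assouad's lemma gives the lower bound
$$\varrho|\Omega|\asymp J4^{-2J}\asymp n^{-2/3}(\ln n)^{(2K-1)/3}.\qquad∎$$

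### A.6. Proof of Theorem 4

*The class $\mathcal V_H(B)$.* Constants may depend on $H$. Put $k_u(t):=(t-u)^{H-1/2}1\{t>u\}$. Direct integration gives
$$|k_u-k_v|_2\lesssim|u-v|^H,\qquad\int_0^1|k_u(t+x)-k_u(t)|\,dt\lesssim x^{H+1/2}.$$
By the second bound, the absolute Haar coefficients of $k_u$ at level $j$ sum to $O(2^{-Hj})$.

Let $d_u$ be the increments of $Z$ on a uniform grid of mesh $1/N$, where $N\asymp n^{1/H}$. Let $F$ be the $K$th moment function of $\sum_ud_uk_{u/N}$. The first bound and the Hilbert space BDG inequality give $|C_K-F|_2\lesssim N^{-H}$. By Theorem 1, the absolute coefficients of $F$ in block $\mathbf j$ have sum $\lesssim_{\ln}2^{-H|\mathbf j|}$. The second form of Lemma 2 bounds the risk, up to logarithms, by
$$\sum_{\mathbf j}\min\{2^{|\mathbf j|}/n,\ 2^{-H|\mathbf j|}n^{-1/2}\}\lesssim_{\ln}n^{-(2H+1)/(2H+2)}.$$

For the lower bound, take (8) with $\alpha=H+1/2$. Abel's inversion formula represents this curve with $Z(0)=0$ and
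$$Z'(u)=\frac{\sin\pi\alpha}\pi\int_0^u(u-v)^{-\alpha}X'(v)\,dv.$$
Since $h_{I_a}$ has integral zero, its contribution is $O(c(1+Q\operatorname{dist}(u,I_a))^{-1-\alpha})$. Hence $|Z'|_\infty\lesssim c$, and the law belongs to the class. A sign change has divergence $O(Q^{-2\alpha-1})$. Assouad's lemma gives $n^{-2\alpha/(2\alpha+1)}$, as required.

*The class $\mathcal F(B)$.* If $|x_a|\le1$ for the indices $a$ at level $j$, then
$$\Big\|\sum_ax_a\langle X,e_a\rangle\Big\|_2\le B2^{-j/2}.$$
This holds for $X^{(N)}=\sum_ud_u\chi_u$ by the definition of the class, and for $X$ by dominated convergence.

Littlewood's (1930) inequality states that
$$\Big(\sum_{a,b}|f_{ab}|^{4/3}\Big)^{3/4}\lesssim\sup_{|x_a|,|y_b|\le1}\Big|\sum_{a,b}f_{ab}x_ay_b\Big|.$$
The coefficients of $C_2$ therefore satisfy $\sum_{\omega\in\mathbf j}|f_\omega|^{4/3}\lesssim2^{-2|\mathbf j|/3}$. Since $\min\{f^2,1/n\}\le|f|^{4/3}n^{-1/3}$, Lemma 2 bounds the risk, up to logarithms, by
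$$\sum_{\mathbf j}\min\{2^{|\mathbf j|}/n,\ n^{-1/3}2^{-2|\mathbf j|/3}\}\lesssim_{\ln}n^{-3/5}.$$

For the lower bound, partition $[0,1]$ into $Q$ equal intervals $I_a$. Let $E$ be a symmetric sign matrix with zero diagonal. A proportion $1-o(1)$ of these matrices have operator norm at most $3\sqrt Q$. For such a matrix, take
$$X=c\sqrt Q\sum_a\zeta_a\Phi_{I_a},\qquad\zeta\sim N\big(0,\ I+E/(6\sqrt Q)\big).$$
Each $\Phi_{I_a}$ has variation at most $1/Q$, so $\|\sum_uh_ud_u\|_2^2\le3c^2/2$. Also, $X^*\le cQ^{-1/2}\max_a|\zeta_a|$. The law is thus in $\mathcal F(B)$ for small $c$.

Given the design, the observations are Gaussian with covariance $\sigma^2I+O(1/Q)$. For large $Q$, the same formula defines a law of the data for every sign matrix. Changing $E_{ab}$ alters the covariance by $O(Q^{-3/2})$, and only if both $I_a$ and $I_b$ contain a design point. The divergence is therefore $O(Q^{-5})$. Here $\varrho\asymp Q^{-5}$ and $|\Omega|\asymp Q^2$. Taking $Q\asymp n^{1/5}$ gives $n^{-3/5}$. ∎

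### A.7. Proof of Corollary 1

For large $n$, clipping does not increase the error of $\hat C_1$, and
$$|\hat C_1\otimes\hat C_1-C_1\otimes C_1|_2\le2\ell_n|\hat C_1-C_1|_2.$$
Symmetrization and removal of negative eigenvalues are projections onto closed convex sets containing $\Gamma$. The first claim follows from Theorem 2. The second follows from $\min_\pm|\hat\psi_l\pm\psi_l|_2\le2\sqrt2\,|\hat\Gamma-\Gamma|_2/g_l$ (Bosq, 2000, Lem. 4.3). ∎
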